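\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\tasks}{\mathcal{I}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\HR}{\widetilde{\mathcal{H}}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\nxt}{\mathrm{next}}

\title{The Team-Fair Periodic Assignment Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A fair assignment of $n$ periodic tasks gives all workers the same work, but not the same colleagues. We ask what it costs to be fair to teams, so that any $k$ simultaneous tasks are performed equally often by every ordered $k$-tuple of distinct workers. We show that one worker more than the load $L$ suffices, for all $k$ at once. For $L\geq 3$, the extra worker can be avoided if and only if the rolled-out idle interval graph is connected, a condition that is already necessary for $k=2$. We compute the minimum number $q$ of workers in $\OO(n\log n)$ time and give a swap rule that attains the optimal period $q!$. Next, we consider teams that draw one worker from each of several pools. Pools that are fair and efficient on their own can remain so together if and only if the numbers of components of their rolled-out graphs are pairwise coprime, and minimizing the total workforce is NP-hard. Finally, for $q>L$ workers, or $q=L$ and a connected rolled-out graph, the shortest period for teams of size $k\leq L$ is $q^{\Theta(k)}$. For pairs, some instances need a period of $\Omega(L^3)$ with $L$ workers, whereas for fixed $\varepsilon\in(0,1]$ and large $L$, at most $(1+\varepsilon)L$ workers allow a period of $\OO(L^2/\varepsilon)$.
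\end{abstract}

\section{Introduction}

Much of the work in transport is done in teams: a driver works with a conductor, and a captain with a first officer. The usual way to share out such work is a cyclic roster, in which $q$ workers follow each other through one sequence of tasks. Van Lieshout and van Rossum \cite{LR} showed that this kind of fairness costs at most one extra worker.

A cyclic roster, however, freezes the relations between workers. Two people who are $d$ weeks apart in the roster stay $d$ weeks apart, so a two-person job is only ever done by $q$ of the $q(q-1)$ ordered pairs. One worker always shares the night shift with a difficult colleague, and another never does. Changing this is not merely a matter of relabeling, because in a tight schedule there may be no moment at which the workers can be reshuffled.

In this paper, we ask for assignments that treat all teams alike. We determine how many workers this takes, and we bound how long the schedule must run before it repeats.

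\subsection{Problem Description}

We use the model of \cite{LR}. There is a period $T$ and a nonempty set $\tasks$ of $n$ tasks. Task $i$ has a start time $a_i\in[0,T)$ and a duration $c(i)\in(0,T)$. For $r\in\Z$, its \emph{occurrence} $(i,r)$ is active during the open interval $(a_i+rT,\ a_i+c(i)+rT)$. A job for several people is modeled by several tasks with the same interval. We write $\tasks(t)$ for the number of occurrences active at time $t$, and $L:=\max_t\tasks(t)\leq n$ for the \emph{load}.

An \emph{assignment} with $q$ workers is a map $f$ from $\tasks\times\Z$ to a set of $q$ workers that gives overlapping occurrences to different workers. It has \emph{period} $p$ if $f(i,r+p)=f(i,r)$ for all $i$ and $r$. A \emph{joint task} of size $h$ is a tuple $X=((i_1,r_1),\dots,(i_h,r_h))$ of distinct occurrences that are active at a common time. The \emph{team} that performs $X$ in period $r$ is
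\[
f(X,r):=\bigl(f(i_1,r_1+r),\dots,f(i_h,r_h+r)\bigr).
\]
Let $(q)_h:=q(q-1)\cdots(q-h+1)$ and $[p]:=\{1,\dots,p\}$.

\begin{definition}
An assignment $f$ with $q$ workers is \emph{$k$-balanced} if, for every joint task $X$ of size $h\leq k$ and every tuple $w$ of $h$ distinct workers,
\[
\lim_{p\to\infty}\frac1p\,\bigl|\{r\in[p]: f(X,r)=w\}\bigr|=\frac1{(q)_h}.
\]
It is \emph{$k$-fair} if it is also periodic, and \emph{team-fair} if it is $L$-fair. The \emph{Team-Fair Periodic Assignment Problem} is to find a team-fair assignment with as few workers as possible.
\end{definition}

The $1$-balanced assignments are the balanced assignments of \cite{GM,LR}. Joint tasks of every size $k\leq L$ exist, so for such $k$ the period of a $k$-fair assignment is a multiple of $(q)_k$.

Our answers are expressed through two graphs from \cite{LR}. An \emph{idle interval} is a connected component of $\{t\in\mathbb{R}:\tasks(t)<L\}$. It is a closed bounded interval, possibly a single point, and every occurrence starts and ends in an idle interval. The \emph{rolled-out idle interval graph} $\HR$ has the idle intervals as nodes, and for each occurrence an arc from the interval in which it starts to the interval in which it ends. Identifying translates by multiples of $T$ gives the finite \emph{idle interval graph} $\HH$. Connectivity always means weak connectivity.

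\subsection{Background and Related Literature}

A solution of the Periodic Assignment Problem (PAP) arranges the tasks in cycles. A cycle whose tasks and transitions take $wT$ time in total is operated by $w$ workers, and a solution is \emph{fair} if it consists of one cycle. We use two known facts.
\begin{enumerate}[(F1)]
\item PAP has a solution with $L$ workers \cite{Orlin}, \cite[Theorem~3]{LR}.
\item An optimal fair solution has $L$ workers if $\HH$ is connected and $L+1$ workers otherwise. The \textsc{Patching} algorithm finds one in $\OO(n\log n)$ time \cite[Theorems~5, 11 and~12]{LR}.
\end{enumerate}
Gachet and Meunier \cite{GM} prove that a balanced assignment with $q$ workers, if one exists, can be chosen with period $q$. Adams and Segal-Halevi \cite{AS} study sequences of permutations that are fair at all times. These works compare individual workers. To our knowledge, fairness among teams has not been studied for periodic tasks.

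Balance among pairs and larger tuples is a classical subject in design theory, as in neighbor-balanced designs \cite{ABM} and $k$-wise uniform sets of permutations \cite{KLP}. There, the rows of a design need not be reachable from one another, which is the difficulty here. The closest result with such a constraint concerns universal cycles for the $(q-1)$-permutations of a $q$-set. Jackson \cite{Jackson} proved that they exist, and Ruskey and Williams \cite{RW} constructed one explicitly. In our terms, these results solve one particular family of instances (Example~\ref{ex:split}).

We borrow the technique of joining cycles along a spanning tree from subtour patching \cite{GG,LR} and from the construction of de Bruijn sequences \cite{Fred}. Counting the components of a periodic graph by a greatest common divisor is also standard \cite{CM}.

\subsection{Main Contributions}

We make three contributions. First, we solve the team-fair problem (Section~\ref{sec:team}). It never needs more than $L+1$ workers. For $L\geq3$, it needs only $L$ exactly when $\HR$ is connected, and otherwise $L$ workers cannot even let every ordered pair perform one given joint task once. Our algorithm minimizes both the number of workers and, for that number, the period. Connectivity of $\HR$ is claimed in \cite{LR} to be equivalent to connectivity of $\HH$. We show that it is strictly stronger: $\HH$ governs fairness among individuals, and $\HR$ governs fairness among teams.

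Second, we treat teams with one member from each of several pools (Section~\ref{sec:pools}). We characterize the feasible pool sizes by a coprimality condition and attain the product of the pool sizes as period. This period is optimal if all pools are active at some common time. Minimizing the total workforce is NP-hard.

Third, we relate the period to the team size (Section~\ref{sec:period}). If $q>L$, or $q=L$ and $\HR$ is connected, the shortest $k$-fair period is $q^{\Theta(k)}$ for $k\leq L$. For pairs, we give explicit bounds when $q$ is a prime power, and a cubic lower bound for a family of instances with $q=L$. We do not determine the exact worst-case exponent for pairs.

\section{Rosters and Platoons}

In this section, we describe how workers can trade places, and what prevents them from doing so.

\subsection{Theory}

A \emph{roster} is an assignment $f_0$ together with a permutation $\rho$ of its workers such that $f_0(i,r+1)=\rho(f_0(i,r))$. We call the workers of a roster \emph{lines}, to distinguish them from the people who will staff them. A roster is \emph{cyclic} if its set of lines is $\Z_q$ and $\rho(x)=x+1$.

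Every PAP solution yields a roster, and a fair solution yields a cyclic one. Lengthening one transition of a cyclic roster by $T$ gives a cyclic roster with one more line. By (F2), a cyclic roster with $q$ lines therefore exists if $q>L$, or if $q=L$ and $\HH$ is connected.

A line or worker is \emph{idle} when none of its occurrences is active. The idle times of a line form a closed set. This set meets every interval of length $T$, because the occurrences of the line are disjoint open intervals shorter than $T$. Line $x$ is idle at time $t$ if and only if $\rho(x)$ is idle at time $t+T$.

A \emph{staffing} is a bijection $v$ from the lines to the workers. When lines $x$ and $y$ are both idle, we may \emph{swap} them, replacing $v$ by $v\circ(x\ y)$. Consider a sequence of swaps, finitely many in each period, and let $v_t$ be the staffing after all swaps up to and including time $t$. Give an occurrence on line $x$ to worker $v_t(x)$, where $t$ is any time at which it is active. This defines an assignment, since $v_t$ is always a bijection and a line is never swapped while it is active.

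\begin{definition}
The \emph{swap graph} $\KK$ of a roster has the lines as nodes. Two lines are adjacent if they are idle at a common time.
\end{definition}

Note that $\rho$ is an automorphism of $\KK$. Let $g$ denote the number of components of $\HR$.

\begin{lemma}\label{lem:platoon}
The following statements hold.
\begin{enumerate}[a)]
\item Every roster with more than $L$ lines has a connected swap graph.
\item In every assignment with $L$ workers, all occurrences of a worker lie in one component of $\HR$. This splits the workers into $g$ nonempty \emph{platoons}. Workers who are idle at a common time are in the same platoon.
\item In a roster with $L$ lines, the platoons are the components of $\KK$.
\item If $\HH$ is connected, then $g$ divides $L$, and the platoons of a cyclic roster $f_0$ with $L$ lines are the residue classes modulo $g$. Thus the components of $\HR$ can be numbered by $\Z_g$ so that $(i,r)$ lies in component $f_0(i,0)+r$.
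\end{enumerate}
\end{lemma}

\begin{proof}
We start with an observation. Let $J$ be a time interval throughout which at least one line is idle. For each component of $\KK$, consider the times in $J$ at which one of its lines is idle. These finitely many sets are closed in $J$, are pairwise disjoint, and cover $J$. Hence only one of them is nonempty: all lines that are idle somewhere in $J$ lie in one component. Taking $J=\mathbb{R}$ proves a).

For b), every worker is busy whenever $\tasks(t)=L$, and so has occurrences in both directions of time. Throughout the closed gap between two consecutive occurrences of a worker, we have $\tasks(t)<L$. The gap therefore lies in one idle interval, and the occurrences of the worker form a walk in $\HR$. Every node and arc lies on one of these walks, and two workers who are idle at a common time visit a common node. This proves b).

For c), adjacent lines are in the same platoon by b). Conversely, two lines whose walks visit a common node $J$ are in the same component of $\KK$, by the observation. The walks cover $\HR$, so any two walks in one component of $\HR$ are linked by a chain of walks in which consecutive members share a node.

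For d), the graph $\KK$ is invariant under $x\mapsto x+1$, so its components are the cosets of a subgroup of $\Z_L$. By c), this subgroup has index $g$.
\end{proof}

\begin{example}\label{ex:rigid}
For $L\geq2$, let $\mathcal{R}_L$ be the instance with $T=L+1$ and tasks of duration $L$ starting at $0,1,\dots,L$. Its load is $L$, and its idle intervals are the integers. The arcs of $\HR$ are $t\to t+L$ for $t\in\Z$, so $g=L$. The graph $\HH$, on the other hand, is a single directed cycle. Placing the occurrence that starts at time $t$ on line $t\bmod L$ gives a cyclic roster with $L$ lines, in which no two lines are ever idle together.
\end{example}

Discarding the negative times does not connect $\HR$ in this example. Hence Observation~15 of \cite{LR} does not hold, and Theorem~16 there should be stated with $\HH$ in place of the rolled-out graph. The conclusion drawn from them, that balanced and fair assignments need equally many workers, remains true; see also \cite[Theorem~1.1]{GM}.

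\subsection{Algorithms}

The swap graph may have quadratically many edges, but a small part of it is enough.

\begin{lemma}\label{lem:sweep}
Given a cyclic roster with $q\leq L+1$ lines, we can compute in $\OO(n\log n)$ time a $\rho$-invariant subgraph $\KK'$ of $\KK$ with the same components, and for each of its edges $e$ a time $t_e\in[0,qT)$ at which both lines of $e$ are idle.
\end{lemma}

\begin{proof}
Sweep through $[0,T)$ while maintaining a list of the idle lines. First insert the lines idle at time $0$ one by one, and at any later time process ends before starts. Whenever a line enters a nonempty list, record it together with one member of the list and the current time. This produces $\OO(n)$ pairs. By induction, lines that are on the list together are connected by recorded pairs.

Every edge of $\KK$ is a translate of an edge whose lines are on the list together. The differences $x-y$ of the recorded pairs therefore generate the same subgroup of $\Z_q$ as the differences of all edges. Scan the pairs, and keep a pair only if it lowers the running greatest common divisor of $q$ and these differences. At most $\log_2q$ pairs are kept. Their translates by $0,\dots,q-1$ periods form $\KK'$.
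\end{proof}

\section{Team-Fair Periodic Assignment}\label{sec:team}

We now show that platoons are the only obstacle to team fairness.

\subsection{Theory}\label{subsec:theory}

Take a cyclic roster with $q\geq3$ lines and a connected swap graph. Every connected graph has a node whose removal leaves it connected, and $\rho$ acts transitively on the lines, so $\KK-0$ is connected. Fix a spanning tree $F$ of $\KK-0$. Order its nodes as $z_1,\dots,z_{q-1}$ so that $z_j,\dots,z_{q-1}$ induce a subtree for every $j$. We identify each edge with the transposition of its ends.

Name the workers by $\Z_q$, and let $\Omega$ be the set of the $(q-1)!$ staffings with $v(0)=0$. For $v\in\Omega\setminus\{\id\}$, let $j$ be the smallest index with $v(z_j)\neq z_j$. Define $\nxt(v)$ as the first edge on the path in $F$ from line $v^{-1}(z_j)$ to line $z_j$. We leave $\nxt(\id)$ undefined.

For each edge $e$ of $F$, fix a time $t_e\in[0,qT)$ at which both of its lines are idle. They are then idle at all times $t_e+mqT$ with $m\in\Z$. At each of these times, breaking ties in a fixed order, we apply the following rule to the current staffing $v$:
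\begin{equation}\label{eq:rule}
\text{swap the lines of $e$ if and only if}\quad e=\nxt(v)\ \text{ or }\ e=\nxt(v\circ e).
\end{equation}

\begin{lemma}\label{lem:rule}
If a cyclic roster with $q$ lines has a connected swap graph, then there is a team-fair assignment with $q$ workers and period $q!$. For $q\geq3$, rule \eqref{eq:rule} generates one.
\end{lemma}

\begin{proof}
For $q\leq2$, the roster itself is team-fair, so let $q\geq3$. The path that defines $\nxt(v)$ avoids $z_1,\dots,z_{j-1}$. Replacing $v$ by $v\circ\nxt(v)$ thus keeps these lines correctly staffed and moves worker $z_j$ closer to line $z_j$. Repeating this step leads to $\id$. Consequently, the pairs $\{v,v\circ\nxt(v)\}$ form a spanning tree $\mathcal{T}$ on $\Omega$, and the rule swaps exactly when $\{v,v\circ e\}\in\mathcal{T}$.

List the edges of $F$ as $e_1,\dots,e_{q-2}$ in the order in which they are considered. Let the state $(v,j)$ mean that the staffing is $v$ and the next edge is $e_j$, with $j$ taken modulo $q-2$. If we never swapped, the successor of $(v,j)$ would be $(v,j+1)$, and the states would form one cycle for each $v\in\Omega$. Under the rule, each edge $\{v,v\circ e_j\}$ of $\mathcal{T}$ exchanges the successors of $(v,j)$ and $(v\circ e_j,j)$. Different edges of $\mathcal{T}$ affect different states. Exchanging the successors of two states on different cycles merges those cycles, and $\mathcal{T}$ is a spanning tree, so all states end up on a single cycle.

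We follow this cycle in both directions of time. The assignment then has period $q\cdot(q-1)!=q!$. Moreover, for every $t$, the staffings $v_{t+mqT}$ with $0\leq m<(q-1)!$ run through $\Omega$ exactly once.

Now let $X$ be a joint task that is active at time $t$ on lines $x_1,\dots,x_h$. In period $r=s+mq$, where $0\leq s<q$, its team is $(v(x_1+s),\dots,v(x_h+s))$ with $v=v_{t+rT}$. As $r$ runs through $0,\dots,q!-1$, the pair $(s,v)$ runs through $\Z_q\times\Omega$. The map $x\mapsto v(x+s)$ then runs through all permutations of $\Z_q$, since $-s$ is its preimage of $0$. Every tuple of $h$ distinct workers therefore performs $X$ exactly $(q-h)!$ times.
\end{proof}

This construction and Lemma~\ref{lem:platoon} show that a very weak requirement on pairs is equivalent to complete team fairness.

\begin{theorem}\label{thm:team}
Every instance has a team-fair assignment with $L+1$ workers. If $L\geq3$, the following statements are equivalent:
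\begin{enumerate}[(i)]
\item some assignment with $L$ workers has a joint task of size two that every ordered pair of distinct workers performs at least once,
\item there is a $2$-balanced assignment with $L$ workers,
\item there is a team-fair assignment with $L$ workers and period $L!$,
\item $\HR$ is connected.
\end{enumerate}
If $L\geq4$, it suffices in (i) that every unordered pair performs the joint task in some order.
\end{theorem}

\begin{proof}
The first claim follows from Lemmas~\ref{lem:platoon}a) and~\ref{lem:rule}, applied to a cyclic roster with $L+1$ lines. The implications $(iii)\Rightarrow(ii)\Rightarrow(i)$ are immediate.

$(iv)\Rightarrow(iii)$: The quotient $\HH$ is connected as well, so there is a cyclic roster with $L$ lines. Its swap graph is connected by Lemma~\ref{lem:platoon}c), and Lemma~\ref{lem:rule} applies.

$(i)\Rightarrow(iv)$: Translation by $T$ induces a permutation $\theta$ of the components of $\HR$. Let the two occurrences of the joint task lie in components $C_1$ and $C_2$. In period $r$, its workers belong to the platoons of $\theta^r(C_1)$ and $\theta^r(C_2)$. If $C_1=C_2$, then any two workers share a platoon, so $g=1$.

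If $C_1\neq C_2$, then no two workers share a platoon. Hence $g=L$, and the powers of $\theta$ act transitively on the ordered pairs of distinct components. Then $\theta$ is an $L$-cycle, which has order $L$. This gives $L(L-1)\leq L$, contradicting $L\geq3$.

In the unordered version, the powers of $\theta$ act transitively on unordered pairs. Again $\theta$ must be an $L$-cycle. Otherwise, one of its cycles splits the components into two invariant sets, and a pair inside one set cannot be mapped to a pair that meets both. This gives $\binom L2\leq L$, contradicting $L\geq4$.
\end{proof}

For $L\leq2$, a cyclic roster with $L$ lines is already team-fair. Conversely, for any $L$, no assignment with $L$ workers is $1$-balanced if $\HH$ is disconnected, because Lemma~\ref{lem:platoon}b) confines each worker to one component of $\HH$. We obtain the following.

\begin{corollary}\label{cor:price}
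A team-fair assignment needs $L$ workers if $L\geq3$ and $\HR$ is connected, or if $L\leq2$ and $\HH$ is connected. It needs $L+1$ workers in all other cases. For every $k$ with $2\leq k\leq L$, a $k$-balanced assignment needs the same number.
\end{corollary}

The worst-case price is thus $1/L$, as it is for individual fairness. More instances pay it, however: for $L\geq3$, the instance $\mathcal{R}_L$ needs the extra worker only for teams.

\begin{example}\label{ex:split}
For $L\geq3$, let $\mathcal{R}'_L$ arise from $\mathcal{R}_L$ by cutting the task that starts at time $L$ into consecutive tasks of durations $1$ and $L-1$. In the roster of Example~\ref{ex:rigid}, lines $r-1$ and $r$ are now both idle at time $rT$, and there are no other opportunities to swap. Hence $\KK$ is a cycle and $g=1$.

For $L=3$, rule \eqref{eq:rule} swaps lines $1$ and $2$ once every three periods. The three occurrences active at time $1/2$ are then performed by the teams $012$, $120$, $102$, $021$, $210$, $201$ in turn. In general, each period permutes such a team by one of two fixed cycles, of lengths $L$ and $L-1$. The team-fair assignments of period $L!$ for $\mathcal{R}'_L$ correspond to the Hamilton cycles studied in \cite{Jackson,RW}.
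\end{example}

\subsection{Rotate-and-Swap}

A schedule of period $q!$ cannot be stored, but rule \eqref{eq:rule} depends only on the time and the current staffing. Algorithm~\ref{alg:rs} uses this to generate the schedule as it is needed.

\begin{algorithm}[ht]
\caption{\textsc{Rotate-and-Swap}}\label{alg:rs}
\begin{algorithmic}[1]
\STATE Compute an optimal cyclic roster $f_0$ by \textsc{Patching}; let $q$ be its number of lines
\IF{$q\leq2$}
  \STATE \textbf{return} $f_0$
\ENDIF
\IF{the swap graph is disconnected}
  \STATE Lengthen one transition by $T$, update $f_0$, and set $q\gets q+1$
\ENDIF
\STATE Compute a spanning tree $F$ of $\KK'-0$ and its times $t_e$; set $v\gets\id$
\FOR{all times $t_e+mqT$ and starts of occurrences, in order from time $0$, swaps first}
  \IF{the event is $t_e+mqT$ and $e\in\{\nxt(v),\nxt(v\circ e)\}$}
    \STATE $v\gets v\circ e$
  \ELSIF{the event is the start of $(i,r)$}
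    \STATE Assign $(i,r)$ to worker $v(f_0(i,r))$
  \ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\textsc{Rotate-and-Swap} generates a team-fair assignment with the minimum number $q$ of workers. Its period $q!$ is the shortest possible with $q$ workers. After $\OO(n\log n)$ preprocessing time, which includes finding $q$, the algorithm uses $\OO(n)$ memory and assigns the $qn$ occurrences of any $q$ consecutive periods in $\OO(qn)$ time.
\end{theorem}

\begin{proof}
The preprocessing bound follows from (F2) and Lemma~\ref{lem:sweep}. The graph $\KK'-0$ is connected for the same reason as $\KK-0$. In any $q$ consecutive periods, the rule is evaluated $q-2$ times. Each evaluation scans the staffing and searches $F$, which takes $\OO(q)$ time, and $q\leq n+1$. The task starts and the times $t_e$ are sorted once.

The assignment is team-fair by Lemma~\ref{lem:rule}, and $q$ is minimal by (F2), Lemma~\ref{lem:platoon} and Corollary~\ref{cor:price}. Since $q\in\{L,L+1\}$, every team-fair period is a multiple of $(q)_L=q!$.
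\end{proof}

\section{Teams from Several Pools}\label{sec:pools}

Drivers and conductors are usually not interchangeable. Suppose that there are $m$ pools with a common period $T$. Pool $j$ has its own tasks, its own load $L_j$, and $q_j\geq L_j$ workers. Let $\HH_j$ be its idle interval graph, and let $g_j$ be the number of components of its rolled-out graph. We call the pool \emph{tight} if $q_j=L_j$.

\begin{definition}
A \emph{mixed joint task} consists of one occurrence from each pool in a nonempty set $J\subseteq[m]$, all active at a common time. Assignments $f_1,\dots,f_m$ are \emph{jointly balanced} if every mixed joint task is performed by each of its $\prod_{j\in J}q_j$ possible teams with the same limiting frequency. They are \emph{jointly fair} if they are also periodic.
\end{definition}

Independent cyclic rosters achieve this when the pool sizes are pairwise coprime. They fail in the natural case of equally many drivers and conductors. We will see that the pool sizes are not what matters. The first step is to slow down the rotation within a pool.

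\begin{lemma}\label{lem:slow}
Let $f_0$ be a cyclic roster with $q$ lines whose swap graph has $d$ components, and let $p$ be a positive multiple of $d$. There are an assignment $f$ with worker set $\Z_q$ and a permutation $\sigma$, whose cycles are the residue classes modulo $d$, such that
\[
f(i,r)\equiv f_0(i,0)+r \pmod d\qquad\text{and}\qquad f(i,r+p)=\sigma(f(i,r)).
\]
\end{lemma}

\begin{proof}
The components of $\KK$ are the residue classes modulo $d$, so each cycle of $\rho^p$ lies within one component. Contract these cycles in $\KK$ and choose a maximal spanning forest of the result. Translating an edge by a multiple of $p$ periods does not change the two cycles that it joins. We may therefore assume that every chosen edge can be swapped at a time in $[0,pT)$.

Let $\tau_1,\dots,\tau_\ell$ be these swaps in chronological order, and set $\sigma:=\tau_1\cdots\tau_\ell\,\rho^p$. Multiply $\rho^p$ on the left by $\tau_\ell,\dots,\tau_1$ in turn. Since the edges form a forest, each step merges two cycles. The cycles of $\sigma$ are thus the components of $\KK$.

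Let the staffing just before time $0$ be $\id$. Perform these swaps and all their translates by multiples of $p$ periods; the translate of $\tau$ by $p$ periods is $\rho^p\tau\rho^{-p}$. The identity
\[
v_{t+pT}\circ\rho^p=\sigma\circ v_t
\]
holds just before $t=0$. Whenever $t$ passes a swap $\tau$, both sides are multiplied on the right by $\tau$, so it holds for all $t$. Evaluating it at $f_0(i,r)$ gives the second property. The first holds because swaps preserve residue classes modulo $d$.
\end{proof}

\begin{theorem}\label{thm:pools}
The following statements are equivalent:
\begin{enumerate}[(i)]
\item there are jointly balanced assignments,
\item $\HH_j$ is connected for every tight pool $j$, and the numbers $g_j$ of the tight pools are pairwise coprime,
\item there are jointly fair assignments with common period $q_1q_2\cdots q_m$.
\end{enumerate}
If all pools are active at some common time, no shorter common period is possible.
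\end{theorem}

\begin{proof}
The implication $(iii)\Rightarrow(i)$ is trivial. The last claim holds because a mixed joint task involving all pools has $q_1\cdots q_m$ teams.

$(i)\Rightarrow(ii)$: Each $f_j$ is $1$-balanced, so $\HH_j$ is connected for every tight pool. Suppose that pools $1$ and $2$ are tight and that $\delta:=\gcd(g_1,g_2)>1$. In each of them, the workers idle at a given time belong to one of at least two platoons, so some occurrence is always active. Hence there is a mixed joint task on these two pools. Let its occurrences lie in components $\kappa_1\in\Z_{g_1}$ and $\kappa_2\in\Z_{g_2}$, numbered as in Lemma~\ref{lem:platoon}d). In period $r$, its team comes from platoons $\kappa_1+r$ and $\kappa_2+r$, whose difference modulo $\delta$ is constant. A team from platoons $\kappa_1$ and $\kappa_2+1$ therefore never performs it, a contradiction.

$(ii)\Rightarrow(iii)$: Every pool has a cyclic roster with $q_j$ lines. By Lemma~\ref{lem:platoon}, its swap graph has $d_j$ components, where $d_j=g_j$ for tight pools and $d_j=1$ otherwise. Define
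\[
h_j:=q_j/d_j,\qquad p_1:=d_1\cdots d_m,\qquad p_{j+1}:=h_jp_j .
\]
Let $f_j$ and $\sigma_j$ be given by Lemma~\ref{lem:slow} with $p=p_j$. All cycles of $\sigma_j$ have length $h_j$, so $f_j$ has period $p_{j+1}$. This number divides $N:=p_{m+1}=q_1\cdots q_m$.

Fix any occurrence from each pool. We claim that their team in period $r\in\{0,\dots,N-1\}$ determines $r$. Write
\[
r=r_0+r_1p_1+\dots+r_mp_m,\qquad 0\leq r_0<p_1,\quad 0\leq r_j<h_j .
\]
The worker from pool $j$ reveals $r$ modulo $d_j$, so the team reveals $r_0$ by the Chinese remainder theorem. Suppose that $r_0,\dots,r_{j-1}$ are known, and let $w$ be the worker from pool $j$ in period $r_0+r_1p_1+\dots+r_{j-1}p_{j-1}$. Since $f_j$ has period $p_{j+1}$, the worker from pool $j$ in period $r$ is $\sigma_j^{r_j}(w)$. This reveals $r_j$ and proves the claim.

There are $N$ teams, so each appears exactly once. Ignoring some of the pools preserves uniformity, which covers every mixed joint task.
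\end{proof}

For a single pool, the price of fairness can be computed in $\OO(n\log n)$ time. For several pools, one has to decide which of them receive an extra worker.

\begin{corollary}
The minimum total number of workers in jointly fair assignments is $\sum_jL_j+m-\alpha$, where $\alpha$ is the largest size of a set of pools with connected graphs $\HH_j$ and pairwise coprime numbers $g_j$. Computing this minimum is NP-hard, even if every pool on its own has a fair solution with $L_j$ workers.
\end{corollary}

\begin{proof}
The formula follows from Theorem~\ref{thm:pools} by giving $L_j+1$ workers to each pool that is not tight. For hardness, we reduce from three-dimensional matching \cite{Karp}. Label the $\nu$ elements with the first $\nu$ primes, which are $\OO(\nu\log\nu)$. For each triple, create a pool $\mathcal{R}_L$, rescaled to $T=1$, where $L$ is the product of the three labels. This pool has polynomially many tasks, a connected idle interval graph, and $g=L$. Two pools have coprime numbers if and only if their triples are disjoint. Hence $\alpha$ is the size of a maximum matching.
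\end{proof}

\section{Team Size versus Period}\label{sec:period}

We return to a single pool. The period $q!$ is forced by the largest teams. In this section, we show that fairness for small teams is possible with a polynomial period.

\subsection{Upper Bounds}

We say that a roster \emph{mixes in $D$ periods} if every permutation of its lines is the product, in chronological order, of a sequence of swaps during $[0,DT)$.

\begin{lemma}\label{lem:mix}
Let $q=L+s$. If $s\geq1$, some roster with $q$ lines mixes in $D=2\lceil L/s\rceil$ periods. If $s=0$ and $\HR$ is connected, some roster with $q$ lines mixes in $D=3L^2$ periods.
\end{lemma}

\begin{proof}
For $s\geq1$, take a roster with $L$ lines from (F1) and add $s$ empty lines. In every period, each line can be swapped with any empty line. Fix a target staffing, and divide the $L$ original lines into $\lceil L/s\rceil$ batches of size at most $s$.

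We handle a batch $B$ in two periods. In the first, we move the workers destined for $B$ onto empty lines, using only empty lines that do not already hold such a worker. There are enough of these because $|B|\leq s$. In the second, we move these workers to their lines in $B$. The swaps within each period are disjoint, and they do not touch earlier batches. At the end of the last period, we permute the workers on the empty lines as required.

For $s=0$, take a cyclic roster, whose swap graph is connected. Alon, Chung and Graham \cite{ACG} proved that every permutation of the nodes of a connected graph on $L$ nodes is a product of at most $3L$ matchings, each acting by the transpositions of its edges. Every edge of $\KK$ can be swapped in any $L$ consecutive periods, so each matching takes $L$ periods.
\end{proof}

Identify the workers and the lines with a common set, and let $S_q$ be its symmetric group. A set $U\subseteq S_q$ is \emph{$k$-uniform} if a uniformly random $u\in U$ maps every tuple of $k$ distinct points to a uniformly random tuple of $k$ distinct points. The same then holds for shorter tuples, and for every translate $U\gamma$.

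Simply visiting the elements of such a set does not give a fair assignment, since the periods spent in between must be balanced too. We achieve this by using each sequence of swaps from all elements of a $k$-uniform set.

\begin{lemma}\label{lem:glue}
Suppose that a roster with $q$ lines mixes in $D$ periods. Let $U_1,\dots,U_m\subseteq S_q$ be $k$-uniform, and let $\gamma_1,\dots,\gamma_m\in S_q$. If the arcs $u\to u\gamma_\ell$, for $\ell\in[m]$ and $u\in U_\ell$, form a connected Eulerian multigraph, then there is a $k$-fair assignment with $q$ workers and period $D\sum_\ell|U_\ell|$.
\end{lemma}

\begin{proof}
For each $\ell$, fix a sequence of swaps during $[0,DT)$ with product $\gamma_\ell\rho^{-D}$. Let $\pi_{\ell,t}$ be the product of its swaps up to time $t$. Take an Euler tour $u_0\to u_1\to\cdots$ of length $N=\sum_\ell|U_\ell|$, extended periodically in both directions.

Suppose that the arc from $u_b$ to $u_{b+1}$ belongs to family $\ell$. Just before time $bDT$, we use the staffing $u_b\rho^{-bD}$. We then perform sequence $\ell$, translated by $bD$ periods. For $t\in[0,DT)$, the staffing at time $bDT+t$ is $u_b\pi_{\ell,t}\rho^{-bD}$. At the end it is $u_b\gamma_\ell\rho^{-(b+1)D}=u_{b+1}\rho^{-(b+1)D}$, so consecutive blocks fit together.

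Let $X$ be a joint task of size at most $k$, on the tuple of lines $x$. After a shift, it is active at some $t\in[0,T)$. In period $bD+j$, where $0\leq j<D$, its team is
\[
u_b\bigl(\pi_{\ell,t+jT}(\rho^j(x))\bigr).
\]
This depends on $b$ only modulo $N$, so the assignment has period $ND$. For fixed $j$ and $\ell$, the argument of $u_b$ is a fixed tuple of distinct lines, while $u_b$ runs through $U_\ell$ once per tour. All teams therefore occur equally often.
\end{proof}

\begin{theorem}\label{thm:short}
Let $q=L+s\geq2$, where either $s\geq1$, or $s=0$ and $\HR$ is connected. Let $D$ be as in Lemma~\ref{lem:mix}.
\begin{enumerate}[a)]
\item For $1\leq k\leq L$, the shortest period of a $k$-fair assignment with $q$ workers lies between $q^{k/2}$ and $q^{Ck}$, where $C$ is an absolute constant.
\item If $q$ is a prime power, there is a $2$-fair assignment with $q$ workers and period $2Dq(q-1)$.
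\end{enumerate}
\end{theorem}

\begin{proof}
The lower bound in a) follows from $(q)_k\geq(q!)^{k/q}\geq q^{k/2}$. For the upper bound, we use a theorem of Kuperberg, Lovett and Peled \cite[Theorem~1.6]{KLP}: for all $1\leq k\leq q$ there is a $k$-uniform set $U\subseteq S_q$ with $|U|\leq(cq)^{ck}$, where $c$ is an absolute constant.

For every $w\in U$, take the two families $(U,w^{-1})$ and $(Uw^{-1},w)$. Their arcs come in opposite pairs $u\leftrightarrow uw^{-1}$, so in-degrees equal out-degrees. Every node is adjacent to an element of $U$, and every $u\in U$ is adjacent to $uu^{-1}=\id$. Lemma~\ref{lem:glue} thus gives the period $2D|U|^2\leq6q^2(cq)^{2ck}$.

For b), let $U$ be the group of maps $x\mapsto ax+b$ with $a\neq0$ over the field of order $q$. It is $2$-uniform and has $q(q-1)$ elements. It is generated by $\gamma_1(x)=x+1$ and $\gamma_2(x)=\lambda x$, where $\lambda$ is a primitive element. Apply Lemma~\ref{lem:glue} to the families $(U,\gamma_1)$ and $(U,\gamma_2)$.
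\end{proof}

Part a) is an existence result, because the sets of \cite{KLP} are obtained probabilistically. Part b) is explicit. It gives period $\OO(L^4)$ for $q=L$ and $\OO(L^3)$ for $q=L+1$, whenever it applies. With a small fraction of extra workers, it matches the trivial lower bound $q(q-1)$ up to a constant.

\begin{corollary}\label{cor:eps}
Fix $\varepsilon\in(0,1]$. Every instance with sufficiently large load $L$ has a $2$-fair assignment with at most $(1+\varepsilon)L$ workers and period $\OO(L^2/\varepsilon)$.
\end{corollary}

\begin{proof}
By the prime number theorem, there is a prime $q$ between $(1+\varepsilon/2)L$ and $(1+\varepsilon)L$. Apply Theorem~\ref{thm:short}b), where now $D\leq2\lceil2/\varepsilon\rceil$.
\end{proof}

\subsection{A Lower Bound for Pairs}

Without extra workers, a quadratic period may be impossible. This is not for lack of a small design, since $2$-uniform sets of size $L(L-1)$ exist for every prime power $L$. The cause is that the workers change their order too slowly. We show this by a second-moment argument in the spirit of the Welch bound \cite{Welch}.

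\begin{theorem}\label{thm:cubic}
For every $L\geq3$, the instance $\mathcal{R}'_L$ has $2$-fair assignments with $L$ workers, and each of them has period at least $L^2(L-1)/(12\pi)$.
\end{theorem}

\begin{proof}
Existence follows from Example~\ref{ex:split} and Theorem~\ref{thm:team}. Let $f$ be any $2$-fair assignment with $L$ workers and period $N$. Recall that $N\geq L(L-1)$.

At a non-integer time, all $L$ lines of the roster are active, so $f$ defines a staffing. At an integer time, this staffing can change only by permuting the idle lines. It is therefore equal to a constant $v_r$ on $(rT,(r+1)T)$, and $v_r$ is either $v_{r-1}$ or $v_{r-1}\circ(r-1\ \ r)$. Define vectors $z_r\in\mathbb{C}^L$, indexed by the workers, by
\[
z_r(w):=\exp\bigl(2\pi\mathrm{i}\,v_r^{-1}(w)/L\bigr).
\]
The entries of $z_r$ sum to zero, and $\|z_r\|_2^2=L$. We evaluate $S:=\sum_{r=0}^{N-1}|z_0^*z_r|^2$ in two ways.

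First, we use fairness. For $x\neq y$, the occurrences active at time $1/2$ on lines $x$ and $y$ form a joint task. Its team in period $r$ is $(v_r(x+r),v_r(y+r))$. For fixed workers $w\neq w'$, the pair $(v_r^{-1}(w)-r,\ v_r^{-1}(w')-r)$ thus takes every value $(x,y)$ with $x\neq y$ equally often as $r$ runs through $0,\dots,N-1$. In particular, $v_r^{-1}(w)-v_r^{-1}(w')$ is equidistributed over the nonzero residues modulo $L$. It follows that $\sum_r z_r(w)\overline{z_r(w')}=-N/(L-1)$. With $\mathbf{1}$ denoting the all-ones vector, we obtain
\[
\sum_{r=0}^{N-1}z_rz_r^*=\frac N{L-1}\bigl(L\,I-\mathbf{1}\mathbf{1}^*\bigr),\qquad\text{and hence}\qquad S=\frac{NL^2}{L-1}.
\]

Second, we use the slow movement. In each period, at most two workers move, each to a neighboring line. Hence $\|z_r-z_{r-1}\|_1\leq4\pi/L$. With $R:=L^2/(4\pi)\leq N$, we have for $r\geq0$
\[
|z_0^*z_r|\geq L-\|z_r-z_0\|_1\geq L\,(1-r/R).
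\]
Summing over the integers $0\leq r<R$ gives
\[
S\geq L^2\int_0^R(1-t/R)^2\,dt=\frac{L^2R}{3}.
\]
Comparing the two evaluations yields $N\geq(L-1)R/3=L^2(L-1)/(12\pi)$.
\end{proof}

On these instances, an $\varepsilon$-fraction of extra workers shortens the period for pairs by a factor of $\Omega(\varepsilon L)$, by Corollary~\ref{cor:eps}. For prime powers $L$, Theorems~\ref{thm:short} and~\ref{thm:cubic} place the worst-case period for pairs, with $L$ workers and a connected rolled-out graph, between $\Omega(L^3)$ and $\OO(L^4)$. We leave the exact exponent open.

\begin{thebibliography}{99}\small
\bibitem{AS} T.~Adams and E.~Segal-Halevi. Perpetually fair assignments via balanced sequences of permutations. arXiv:2602.21687, 2026.
\bibitem{ACG} N.~Alon, F.~R.~K.~Chung and R.~L.~Graham. Routing permutations on graphs via matchings. \emph{SIAM Journal on Discrete Mathematics}, 7:513--530, 1994.
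\bibitem{ABM} J.-M.~Aza\"is, R.~A.~Bailey and H.~Monod. A catalogue of efficient neighbour-designs with border plots. \emph{Biometrics}, 49:1252--1261, 1993.
\bibitem{CM} E.~Cohen and N.~Megiddo. Recognizing properties of periodic graphs. In \emph{Applied Geometry and Discrete Mathematics}, DIMACS Series 4, 135--146, 1991.
\bibitem{Fred} H.~Fredricksen. A survey of full length nonlinear shift register cycle algorithms. \emph{SIAM Review}, 24:195--221, 1982.
\bibitem{GM} H.~Gachet and F.~Meunier. Balanced assignments of periodic tasks. arXiv:2407.05485. Preliminary version in \emph{ATMOS 2024}.
\bibitem{GG} P.~C.~Gilmore and R.~E.~Gomory. Sequencing a one state-variable machine: a solvable case of the traveling salesman problem. \emph{Operations Research}, 12:655--679, 1964.
\bibitem{Jackson} B.~W.~Jackson. Universal cycles of $k$-subsets and $k$-permutations. \emph{Discrete Mathematics}, 117:141--150, 1993.
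\bibitem{Karp} R.~M.~Karp. Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}, 85--103, 1972.
\bibitem{KLP} G.~Kuperberg, S.~Lovett and R.~Peled. Probabilistic existence of regular combinatorial structures. \emph{Geometric and Functional Analysis}, 27:919--972, 2017. arXiv:1302.4295.
\bibitem{LR} R.~N.~van Lieshout and B.~T.~C.~van Rossum. The fair periodic assignment problem. In \emph{ATMOS 2025}. Statement numbers refer to arXiv:2507.04537.
\bibitem{Orlin} J.~B.~Orlin. Minimizing the number of vehicles to meet a fixed periodic schedule: an application of periodic posets. \emph{Operations Research}, 30:760--776, 1982.
\bibitem{RW} F.~Ruskey and A.~Williams. An explicit universal cycle for the $(n-1)$-permutations of an $n$-set. \emph{ACM Transactions on Algorithms}, 6(3), 2010. arXiv:0710.1842.
\bibitem{Welch} L.~R.~Welch. Lower bounds on the maximum cross correlation of signals. \emph{IEEE Transactions on Information Theory}, 20:397--399, 1974.
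\end{thebibliography}

\end{document}
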